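# Subtraction-Free Algorithm for Elementary Symmetric Polynomials in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalising constant of a prior that places $k$ changepoints at $N$ weighted positions is the elementary symmetric polynomial of degree $k$ in the weights. We show that this polynomial and all $N$ of its partial derivatives can be computed exactly by a fixed sequence of $\mathcal O(N\log^5N)$ additions, multiplications and divisions of positive numbers. The best subtraction-free bound that we know of in earlier work is that of the classical recurrence, which is quadratic when $k=N/2$. In that case our bound is optimal up to logarithmic factors. The algorithm has no branches, so it is differentiable, and it loses only $\mathcal O(\log^2N)$ bits of relative accuracy on any positive input. We derive it by giving a near-linear-length proof that the output of fast polynomial multiplication is positive, and computing the slack of each inequality in that proof.

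## 1 Introduction

Many probabilistic models choose exactly $k$ out of $N$ objects, with probability proportional to the product of their weights. They arise in changepoint analysis (Lim et al. 2020), item response theory (Andersen 1972), conditional logistic regression (Gail, Lubin, and Rubinstein 1981), survey sampling (Chen, Dempster, and Liu 1994), and neural networks with latent subsets (Ahmed et al. 2023). Fitting them requires the normalising constant, an elementary symmetric polynomial, and its gradient.

Lim et al. (2020) marginalise the changepoints of a series with $n$ steps and $m$ segments by two $\mathcal O(mn)$-time dynamic programs, one for the likelihood and one for the normalising constant. Both are fixed sequences of additions, multiplications and divisions of positive numbers. Such *subtraction-free* programs can be differentiated automatically and never suffer from cancellation. We ask whether these properties force the cost $mn$.

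For the normalising constant, they do not. We construct a subtraction-free program of size $\mathcal O(N\log^5N)$ for any one elementary symmetric polynomial in $N$ variables together with its gradient (Theorem 7). Its outputs equal these polynomials identically. Near-linear algorithms based on the fast Fourier transform have long been known, but they rely on cancellation. For the likelihood the answer is different: on generic Gaussian data, the dynamic program of Lim et al. already uses the least possible number of additions (Theorem 10).

Our starting point is that a proof of $f\ge0$ by elementary rules can be run as a subtraction-free program for $f$. Algebraic identities cost nothing in such a proof. The obvious proof that an elementary symmetric polynomial is positive has quadratic length, and it yields the classical recurrence. We find a shorter one. A sum of $\ell$ independent coin flips is concentrated on about $\sqrt\ell$ values, so a cyclic convolution of about that length shows that its probabilities are at worst slightly negative. After the weights have been suitably rescaled, an exact identity absorbs this error.

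We develop the algorithm in §2 and apply it to learning in §3. Rounding errors and lower bounds are treated in §4, and earlier work in §5. One proof is deferred to the Appendix.

## 2 Normalisation Algorithm

Let $1\le k\le N$, and let $w_1,\dots,w_N$ be positive weights. In the model of Lim et al., $N=n-1$ and $k=m-1$. Our goal is to compute
$$
W\triangleq e_k(w)=\sum_{|S|=k}\ \prod_{i\in S}w_i
\qquad\text{and}\qquad
W_i\triangleq\frac{\partial W}{\partial w_i}\quad(1\le i\le N).
$$
A *subtraction-free program* starts from the $w_i$ and positive rational constants. Each step adds, multiplies or divides two earlier values, and the *size* is the number of steps. Until the proof of Theorem 7, we assume that $N=4^d$ with $d\ge1$.

### 2.1 Inequalities as computed values

We build the program incrementally. A rational function is *available* if it is identically zero or is one of the values obtained so far. For arbitrary rational functions $f$ and $g$, we write
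$$
f\preceq g\quad\text{when } g-f\text{ is available.}
$$
Neither $f$ nor $g$ needs to be available, and either may be rewritten by any identity at no cost. We write $|f|\preceq g$ for the pair $f\preceq g$ and $-f\preceq g$. To *derive* an inequality is to extend the program so that it holds. True inequalities between rational constants hold from the start.

**Proposition 1.** *Each of the following inferences takes $\mathcal O(1)$ operations.*

- (a) *Adding or chaining two inequalities, and multiplying or dividing one by a nonzero available function.*
- (b) *From $0\preceq f\preceq g$ and $0\preceq f'\preceq g'$, deriving $ff'\preceq gg'$, and also $1/g\preceq1/f$ if $f\neq0$.*
- (c) *From $|f|\preceq g$ and $|f'|\preceq g'$, deriving $|ff'|\preceq gg'$.*
- (d) *From $f^2\preceq g^2$, with $f$ and $g$ nonzero and available, deriving $f\preceq g$.*

*Proof.* Part (a) is immediate. The others follow from
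$$
\begin{gathered}
gg'-ff'=(g-f)g'+f(g'-f'),\qquad \frac1f-\frac1g=\frac{g-f}{fg},\\
2(gg'\pm ff')=(g+f)(g'\pm f')+(g-f)(g'\mp f'),\qquad g-f=\frac{g^2-f^2}{g+f}.\qquad\square
\end{gathered}
$$

We use (a) and (b) without comment. Note that a list of inequalities can be summed over all its prefixes and suffixes with a linear number of additions.

Below, polynomials are in an indeterminate $\xi$, and $f_j$ is the coefficient of $\xi^j$ in $f$.

**Proposition 2.** *There is an integer $\Gamma=N^{\mathcal O(1)}$ with the following property. Let $f^{(1)},\dots,f^{(4)}$ have degree at most $\ell$, where $1\le\ell\le N$, and suppose $|f^{(l)}_j|\preceq F_l$ for all $l,j$. Then $\mathcal O(\ell\log^2N)$ operations derive*
$$
\big|(f^{(1)}f^{(2)}f^{(3)}f^{(4)})_j\big|\preceq\Gamma F_1F_2F_3F_4\qquad\text{for all }j.
$$

*Proof.* We use the Schönhage–Strassen algorithm for polynomials (von zur Gathen and Gerhard 2013, §8.3). It multiplies two polynomials of degree at most $\ell$ by a circuit of size $\mathcal O(\ell\log^2N)$ and depth $\mathcal O(\log N)$. The circuit forms linear combinations of the coefficients of each polynomial, multiplies combinations from the first by combinations from the second, and forms linear combinations of the products. Its linear steps are additions, subtractions and halvings.

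Each $F_l$ is the average of two available functions, so we can compute it. We follow the circuit for $f^{(1)}f^{(2)}$ gate by gate, using (a) and (c). For the value $x$ of each gate we derive $|x|\preceq cF_1$, $|x|\preceq cF_2$ or $|x|\preceq cF_1F_2$, as appropriate. The depth bound gives $c=N^{\mathcal O(1)}$. We raise the output constants to a common value, and repeat for the other two factors. $\square$

### 2.2 Reduction to approximate positivity

Put $\sigma(x)\triangleq x/(1+x)$ and $\mu(\lambda)\triangleq\sum_i\sigma(\lambda w_i)$. The next proposition rescales the weights without comparing them. It is proved in the Appendix.

**Proposition 3.** *With $\mathcal O(N\log^2N)$ operations, we can compute a function $\lambda$ and derive $k-\frac34\preceq\mu(\lambda)\preceq k-\frac14$.*

Fix this $\lambda$, and compute $p_i\triangleq\sigma(\lambda w_i)$ and $q_i\triangleq1/(1+\lambda w_i)$. Then $p_i+q_i=1$. Let $r\triangleq k-1$, and define
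$$
\begin{aligned}
A^{(i)}&\triangleq\prod_{l\ne i}(q_l+p_l\xi)=\sum_{j=0}^{N-1}a_{i,j}\xi^j,\\
B^{(i)}&\triangleq\sum_{l\ne i}(q_l^2+p_l^2\xi)\prod_{l'\ne i,l}(q_{l'}+p_{l'}\xi)=\sum_{j=0}^{N-1}b_{i,j}\xi^j.
\end{aligned}
$$
It suffices to compute the $a_{i,r}$, because
$$
W_i=\frac{a_{i,r}\,q_i}{\lambda^r\prod_lq_l},\qquad W=\frac1k\sum_iw_iW_i.\tag{1}
$$
We express $a_{i,r}$ through four quantities,
$$
X_{i,1}\triangleq b_{i,r},\quad X_{i,2}\triangleq\sum_{j\ne r}(|j-r|-1)a_{i,j},\quad X_{i,3}\triangleq\sum_{j>r}a_{i,j},\quad X_{i,4}\triangleq\sum_{j<r}a_{i,j}.
$$
Let $Y_{i,l}\triangleq X_{i,l}+\frac1{16}$. By Proposition 3, one addition suffices to compute each of
$$
\theta_i^+\triangleq\big(k-\tfrac14-\mu(\lambda)\big)+p_i,\qquad \theta_i^-\triangleq\big(\mu(\lambda)-k+\tfrac34\big)+q_i.
$$

**Proposition 4.** *For every $i$,*
$$
\big(N-\tfrac34\big)\,a_{i,r}=\tfrac1{32}+Y_{i,1}+Y_{i,2}+\theta_i^+Y_{i,3}+\theta_i^-Y_{i,4}.\tag{2}
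$$

*Proof.* Fix $i$ and drop it from the notation. Let $\nu=\mu(\lambda)-p_i$ and
$$
C=\sum_{l\ne i}p_lq_l\prod_{l'\ne i,l}(q_{l'}+p_{l'}\xi).
$$
Comparing the summands for each $l$ gives
$$
\xi A'-\nu A=(\xi-1)C,\qquad (N-1)A-B=(1+\xi)C.
$$
The first identity says that $(j-\nu)a_j=C_{j-1}-C_j$. We sum it over $j>r$ and over $j<r$, and substitute into the coefficient of $\xi^r$ in the second:
$$
(N-1)a_r=b_r+\sum_{j>r}(j-\nu)a_j+\sum_{j<r}(\nu-j)a_j.
$$
The multiplier of $a_j$ is $(|j-r|-1)+\frac14+\theta^+$ in the first sum and $(|j-r|-1)+\frac14+\theta^-$ in the second. Since $\sum_ja_j=1$,
$$
(N-\tfrac34)a_r=\tfrac14+X_1+X_2+\theta^+X_3+\theta^-X_4.
$$
Now (2) follows from $\theta^++\theta^-=\frac32$. $\square$

So an exact algorithm needs only the weak inequalities $-\frac1{16}\preceq X_{i,l}$.

### 2.3 Approximate positivity of products

Place $1,\dots,N$ at the leaves of a complete 4-ary tree. Define rational constants by $t_{d+1}\triangleq1+2^{-d-1}$ and $t_h\triangleq t_{h+1}^2$ for $1\le h\le d$. They satisfy
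$$
2^{-h-1}\le\ln t_h\le2^{-h}.
$$
Let $T\subset(\frac12,2)$ consist of these constants and their reciprocals.

For a node $v$ of height $h$, with $\ell=4^h$ leaves, put $s=t_{h+1}$ and
$$
A_v(\xi)\triangleq\prod_{i\in v}(q_i+p_i\xi),\qquad u_j\triangleq\frac{s^j}{A_v(s)},\qquad\kappa_j\triangleq\frac1{u_j+u_j^{-1}}\qquad(0\le j\le\ell).
$$
We compute the $u_j$, the $\kappa_j$, and the $A_v(t)$ for $t\in T$, at a total cost of $\mathcal O(N\log N)$. The sequence $\kappa_j$ serves as an envelope for errors. It peaks near $\sum_{i\in v}p_i$ and decays exponentially on the scale $\sqrt\ell$.

**Proposition 5.** *At each node $v$, $\mathcal O(\ell)$ operations derive*
$$
A_v(s)^2\preceq A_v(s^2)\preceq2A_v(s)^2,\qquad A_v(s)A_v(1/s)\preceq2.
$$

*Proof.* Let $\gamma=s+1/s-2$. Then $\gamma\le2(\ln s)^2\le1/(2\ell)$, so $(1+\gamma)^\ell<2$. For each leaf,
$$
\begin{aligned}
q+ps^2&=(q+ps)^2+\gamma spq\preceq(1+\gamma)(q+ps)^2,\\
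(q+ps)(q+p/s)&=1+\gamma pq\preceq1+\gamma.
\end{aligned}
$$
The first line also gives $(q+ps)^2\preceq q+ps^2$. Multiply these inequalities over the leaves of $v$, along the tree. $\square$

Let $\delta>0$ be rational and $\omega$ be available. A polynomial $f$ of degree at most $\ell$ is *$(\delta,\omega)$-positive at $v$* if

- (i) $0\preceq f(t)\preceq\omega A_v(t)$ for all $t\in T$, and
- (ii) $0\preceq f_j+\delta\omega\kappa_j$ for all $0\le j\le\ell$.

We call $\omega$ the *mass*. For fixed $\delta$, such polynomials can be added, and their masses add. The next theorem shows that they can also be multiplied at near-linear cost.

**Theorem 6.** *Let $\Lambda\triangleq16\Gamma N^4$, and let $\delta\le1$ and $\eta\le\frac12$ be positive rationals. Let $v$ have $\ell$ leaves and children $v_1,\dots,v_4$, and suppose that $f^{(l)}$ is $(\delta,\omega_l)$-positive at $v_l$ for each $l$. Put $f=\prod_lf^{(l)}$ and $\omega=\prod_l\omega_l$. Then $\mathcal O(\ell\log^2(N/\eta))$ operations make $f$ an $(8\Lambda(\delta+\eta),\omega)$-positive polynomial at $v$.*

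*Proof.* Condition (i) follows by multiplying the inequalities of the children. We derive (ii). Let $h$ be the height of $v$ and $t=t_h$. A superscript $(l)$ refers to the child $v_l$, so $u^{(l)}_j=t^j/A_{v_l}(t)$. Every statement containing $\pm$ is derived for both signs.

*Step 1: bounds on the factors.* By (ii) for the children, the coefficients
$$
g^{(l)}_j\triangleq f^{(l)}_j+\delta\omega_l\kappa^{(l)}_j
$$
are available. By (i), and by Proposition 5 at $v_l$,
$$
\sum_jf_j^{(l)}u_j^{(l)}=\frac{f^{(l)}(t)}{A_{v_l}(t)}\preceq\omega_l,\qquad
\sum_j\frac{f_j^{(l)}}{u_j^{(l)}}=f^{(l)}(1/t)\,A_{v_l}(t)\preceq2\omega_l.
$$
Also $\kappa_j^{(l)}(u_j^{(l)})^{\pm1}\preceq1$. Hence
$$
\sum_jg_j^{(l)}(u_j^{(l)})^{\pm1}\preceq(3+\ell/4)\,\omega_l\preceq N\omega_l.
$$
The summands are available, so prefix and suffix sums give the same bound for each summand. We obtain
$$
\big|g_j^{(l)}(u_j^{(l)})^{\pm1}\big|\preceq N\omega_l,\quad
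\big|(g_j^{(l)}-f_j^{(l)})(u_j^{(l)})^{\pm1}\big|\preceq\delta\omega_l,\quad
\big|f_j^{(l)}(u_j^{(l)})^{\pm1}\big|\preceq2N\omega_l.
$$

*Step 2: bounds on the product.* Let $g=\prod_lg^{(l)}$ and $U_j=t^j/A_v(t)$. Scaling the coefficients of the four factors by $(u_j^{(l)})^{\pm1}$ scales those of their product by $U_j^{\pm1}$. We apply Proposition 2, with this scaling, to $g$ and to the four terms of
$$
g-f=\sum_l\Big(\prod_{l'<l}f^{(l')}\Big)\big(g^{(l)}-f^{(l)}\big)\Big(\prod_{l'>l}g^{(l')}\Big).
$$
This gives $|g_jU_j^{\pm1}|\preceq\Gamma N^4\omega$ and $|(g_j-f_j)U_j^{\pm1}|\preceq32\Gamma N^3\delta\omega$. Proposition 5 at $v$ gives $U_j\preceq u_j^2\preceq2U_j$. As $N\ge4$, it follows that
$$
|g_j|\preceq\Lambda\omega\,u_j^{\pm2},\qquad|g_j-f_j|\preceq\Lambda\delta\omega\,u_j^{\pm2}.\tag{3}
$$
Put $\varphi_j=u_j^2+u_j^{-2}$. Dividing (3) by $u_j^{\pm2}$ and adding over the two signs yields
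$$
-g_j\varphi_j\preceq2\Lambda\omega,\qquad(g_j-f_j)\varphi_j\preceq2\Lambda\delta\omega.\tag{4}
$$
Expanding the square shows $1\preceq\varphi_j^2$, so $1\preceq\varphi_j$ by rule (d). Thus $u_j^{\pm2}\preceq\varphi_j^2$, and rule (d) gives $u_j^{\pm1}\preceq\varphi_j$. Hence $1/\varphi_j\preceq2\kappa_j$, and
$$
g_j-f_j\preceq4\Lambda\delta\omega\kappa_j.\tag{5}
$$

*Step 3: folding.* Let $M=\lceil2^{h+3}\ln(1/\eta)\rceil$, so that $t^{-M}\le\eta^4$. Reduce the four polynomials $g^{(l)}$ modulo $\xi^M-1$, and multiply them modulo $\xi^M-1$ by the schoolbook method. This needs no subtraction and costs $\mathcal O(\ell+M^2)=\mathcal O(\ell\log^2(1/\eta))$. It makes the sum of the $g_j$ over each residue class available. In other words,
$$
-g_j\preceq\sum_{c\ge1}g_{j+cM}+\sum_{c\ge1}g_{j-cM},
$$
where indices are restricted to $[0,\ell]$. By (3),
$$
g_{j+cM}\preceq\Lambda\omega\,u_{j+cM}^{-2}=\Lambda\omega\,t^{-cM}u_j^{-2},\qquad
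g_{j-cM}\preceq\Lambda\omega\,u_{j-cM}^{2}=\Lambda\omega\,t^{-cM}u_j^{2}.
$$
We sum these inequalities over suffixes and prefixes of each residue class, which takes $\mathcal O(\ell)$ additions for all $j$ together. Since $\sum_{c\ge1}t^{-cM}\le2\eta^4$,
$$
-g_j\preceq2\Lambda\omega\,\eta^4\varphi_j.\tag{6}
$$

*Step 4: combining the bounds.* Inequality (6) is strong near the peak of $\kappa$, and (4) is strong far from it. We can combine them without locating the peak. Put $D_j=\varphi_j+1/(\eta^4\varphi_j)$. Then (4) and (6) give $-g_jD_j\preceq4\Lambda\omega$. By the binomial expansion of $D_j^4$,
$$
u_j^{\pm4}\preceq\varphi_j^2=\eta^4\cdot\varphi_j^3\cdot\frac1{\eta^4\varphi_j}\preceq(\eta D_j)^4.
$$
Two uses of rule (d) give $u_j^{\pm1}\preceq\eta D_j$, and so $1/D_j\preceq2\eta\kappa_j$. Therefore $-g_j\preceq8\Lambda\eta\omega\kappa_j$. Adding (5) gives (ii).

Besides Proposition 2 and the cyclic products, we have used $\mathcal O(\ell+\log N)$ operations. $\square$

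### 2.4 The algorithm

To handle all indices $i$ together, we introduce temporary inputs $\alpha_1,\dots,\alpha_N$. To each node $v$ we attach four polynomials, the coefficients of $1$, $\varepsilon$, $\varepsilon'$ and $\varepsilon\varepsilon'$ in
$$
\prod_{i\in v}\big(q_i+p_i\xi+\varepsilon(q_i^2+p_i^2\xi)+\varepsilon'\alpha_i\big).
$$
Their masses are the corresponding coefficients of $\prod_{i\in v}(1+\varepsilon+2\varepsilon'\alpha_i)$. Set
$$
\eta\triangleq\frac1{32N^3(16\Lambda)^d},\qquad\delta_h\triangleq(16\Lambda)^h\eta.
$$

> **Algorithm 1.** Subtraction-free computation of $W$ and its gradient.
>
> 1. Compute $\lambda$ by Proposition 3, and then all $p_i$, $q_i$ and $\theta_i^\pm$.
> 2. For $h=0,\dots,d$, make the four polynomials of each node of height $h$ positive with error $\delta_h$ and the masses above.
> 3. From the root, form $\sum_i\alpha_iY_{i,l}$ for $l=1,\dots,4$.
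> 4. Replace the $\alpha$-dependent part of lines 2 and 3 by its transpose, which returns all $Y_{i,l}$.
> 5. Compute the $a_{i,r}$ by (2), and return the $W_i$ and $W$ by (1).

**Theorem 7.** *For all integers $1\le k\le N$, there is a subtraction-free program of size $\mathcal O(N\log^5N)$ that computes $W,W_1,\dots,W_N$ exactly. It depends only on $N$ and $k$.*

*Proof.* First let $N=4^d$. We justify lines 2 to 4 of Algorithm 1.

*Line 2.* The polynomials at a leaf are $q_i+p_i\xi$, $q_i^2+p_i^2\xi$, $\alpha_i$ and $0$, with masses $1$, $1$, $2\alpha_i$ and $0$. Their coefficients are available, which gives (ii). Condition (i) follows from $t>\frac12$ and
$$
(q+pt)-(q^2+p^2t)=pq(1+t),\qquad2(q+pt)-1=q+(2t-1)p.
$$
At an internal node, each polynomial is a sum of at most 16 products with one factor from each child. Its mass is the same expression in the children's masses. Theorem 6 applies, because $\delta_{h-1}\le1$ and $8\Lambda(\delta_{h-1}+\eta)\le\delta_h$. Since $\log(1/\eta)=\mathcal O(\log^2N)$, each level costs $\mathcal O(N\log^4N)$, and the whole tree costs $\mathcal O(N\log^5N)$.

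*Line 3.* Two of the polynomials at the root are $\sum_i\alpha_iA^{(i)}$ and $\sum_i\alpha_iB^{(i)}$, with masses $2\sum_i\alpha_i$ and $2(N-1)\sum_i\alpha_i$. Rule (d) gives $\kappa_j\preceq1$, and $2N\delta_d=1/(16N^2)$. So (ii) lets us compute, for every $j$,
$$
\sum_i\alpha_i\Big(a_{i,j}+\frac1{16N^2}\Big)\quad\text{and}\quad\sum_i\alpha_i\Big(b_{i,j}+\frac1{16N^2}\Big).
$$
Each $X_{i,l}$ is a combination of the $a_{i,j}$ or the $b_{i,j}$ whose weights are nonnegative integers, do not depend on $i$, and sum to at most $N^2$. Taking that combination and adding a nonnegative multiple of $\sum_i\alpha_i$ gives $\sum_i\alpha_iY_{i,l}$.

*Line 4.* In every product to which we applied Theorem 6, at most one factor depends on $\alpha$. Reciprocals and rule (d) were applied only to $\alpha$-free values. Consequently, each $\alpha$-dependent step either adds two linear forms in $\alpha$ or scales one by an $\alpha$-free available value.

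These steps form an acyclic graph with available edge labels. The coefficient of $\alpha_i$ in an output is the sum, over all paths from $\alpha_i$ to that output, of the product of the labels. One backward sweep computes these sums for every $i$, with one multiplication and one addition per edge. Four sweeps give all the $Y_{i,l}$, and the $\alpha$-dependent steps can then be deleted. Line 5 is correct by Proposition 4.

*General $N$.* Take the program for the next power of 4, and set the extra weights to an indeterminate $\epsilon$. Replace each value by the lowest-order coefficient of its Laurent expansion in $\epsilon$. By induction, these coefficients are positive functions of $w$, and the orders do not depend on $w$. Multiplications and divisions are unchanged. An addition is unchanged if its operands have equal order, and otherwise becomes a copy of the operand of lower order. The resulting program is no larger and computes $W,W_1,\dots,W_N$. $\square$

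## 3 Learning Model Parameters

Every value in our program is a positive, smooth function of the weights. The program can therefore be placed inside any differentiable model. For the changepoint prior $P(\tau\mid w)=W^{-1}\prod_{i=1}^{m-1}w_{\tau_i}$, it also returns the probabilities $w_tW_t/W$ that each step $t$ is a changepoint. These are the terms needed to learn $w$ by gradient ascent.

In some models the whole marginalisation has this form. Suppose that
$$
P(x_{1:n}\mid z,\tau)=c\prod_{i=1}^{m-1}\rho_{\tau_i},\tag{7}
$$
where $c$ and the $\rho_t$ are positive and depend on the data $x$ and parameters $z$, but not on $\tau$. An example is a random walk whose increments have one positive density at changepoints and another elsewhere.

**Corollary 8.** *Given $c$, $\rho$ and $w$ in a model of the form (7), a subtraction-free program of size $\mathcal O(n\log^5n)$ computes $P(x_{1:n}\mid z,w)$ and the posterior probability of a changepoint at every step, for any number of changepoints.*

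*Proof.* Put $w'_t=\rho_tw_t$. The marginal likelihood is $c\,e_k(w')/e_k(w)$, and the posterior is the prior with weights $w'$. Apply Theorem 7 to $w$ and $w'$. $\square$

## 4 Accuracy and Optimality

We use the standard model of floating-point arithmetic without overflow or underflow. Each input, constant and result of an operation is perturbed by a factor in $[e^{-\epsilon},e^{\epsilon}]$.

**Theorem 9.** *For every positive input, each output of the program in Theorem 7 is correct to within a factor $\exp(2^{\mathcal O(\log^2N)}\epsilon)$. Thus $b+\mathcal O(\log^2N)$ bits of working precision give $b$ bits of relative accuracy.*

*Proof.* Let the *depth* of a value be the largest number of multiplications and divisions on a path leading to it. Measure the error of a value by the absolute change in its logarithm. A sum of positive values has error at most $\epsilon$ plus the larger error of its operands. A product or quotient has error at most $\epsilon$ plus the sum of their errors. By induction, the result of step $j$, if it has depth $\Delta$, has error at most $(j+1)2^\Delta\epsilon$.

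The construction consists of $\mathcal O(\log N)$ stages: the merging levels and refinement rounds of the Appendix, the levels of the tree, and line 5. When powers are computed by squaring and long products by balanced trees, each stage adds $\mathcal O(\log N)$ to the depth. Transposition reverses paths, and so increases the depth by at most a constant factor. Hence $\Delta=\mathcal O(\log^2N)$. $\square$

For $2\le k\le N/2$, computing $e_k$ takes $\Omega(N\log k)$ arithmetic operations even with subtraction (Baur and Strassen 1983). So Theorem 7 is optimal up to a factor $\mathcal O(\log^4N)$ when $k=\lfloor N/2\rfloor$.

No comparable saving is possible for the exact likelihood when every segment has its own parameter. Let the data in segment $i$ be independent $\mathrm{Normal}(z_i,1)$ variables, and fix $x$ and $w$. Consider programs over $+,-,\times,/$ whose inputs are real constants and any of the functions
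$$
E_\gamma(z)=\exp\Big(\sum_{i=1}^m(\gamma_iz_i+\gamma_{m+i}z_i^2)\Big),\qquad\gamma\in\mathbb R^{2m}.
$$
Up to constant factors, these inputs include all the densities $P(x_j\mid z_i)$.

**Theorem 10.** *Suppose that $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, as holds almost surely. Then every such program for $L(z)=P(x_{1:n}\mid z,w)$ has at least $(m-1)(n-m)$ additions and subtractions.*

The algorithm of Lim et al. has exactly this many, once additions of zero are removed.

*Proof.* The $E_\gamma$ are linearly independent, and their span is a ring without zero divisors. For a subgroup $G$ of $\mathbb R^{2m}$, let $\mathbb R[G]$ be the span of the $E_\gamma$ with $\gamma\in G$.

After $s$ additions and subtractions, there is a group $G$ with $s$ generators such that every value has the form $E_\gamma F$, with $F$ a quotient of elements of $\mathbb R[G]$. Indeed, products and quotients preserve this form, and
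$$
E_\gamma F\pm E_{\gamma'}F'=E_\gamma(F\pm E_{\gamma'-\gamma}F')
$$
needs one new generator. So $LQ=E_\gamma Q'$ for some nonzero $Q,Q'\in\mathbb R[G]$. Split $L$ according to the cosets of $G$. Multiplication by $Q$ keeps each nonzero part nonzero and in its own coset. Hence all exponents of $L$ lie in one coset.

Each $\tau$ contributes to $L$ a positive multiple of some $E_\gamma$, where $\gamma_1,\dots,\gamma_m$ are the sums of the data over the segments. For $1\le i<m$ and $i<t\le n-m+i$, there are two configurations that differ only in having $\tau_i=t$ or $\tau_i=t-1$. Their segment sums differ by $x_t(\mathbf 1_i-\mathbf 1_{i+1})$, where $\mathbf 1_i$ is the $i$-th unit vector. These $(m-1)(n-m)$ vectors are linearly independent over $\mathbb Q$, so $G$ needs at least that many generators. $\square$

## 5 Related Work and Conclusion

**Related work.** Two lines of research are closest to ours. The first is subtraction-free computation, studied for its numerical accuracy by Demmel and Koev (2006) and as a complexity measure by Fomin, Grigoriev, and Koshevoy (2016). The latter show that division can give exponential savings for spanning-tree polynomials. For $e_k$, the best earlier bound known to us is the $\mathcal O(k(N-k+1))$ of the classical recurrence, whose stability is analysed by Rehman and Ipsen (2011). That recurrence is optimal among monotone branching programs (Markov 1962). Fomin et al. (2018) use the quadratic bound for elementary symmetric polynomials in their work on Schur polynomials, and contrast it with the order $N\log N$ attainable with subtraction.

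The second line uses fast convolution. Tarlow et al. (2012) treat cardinality models with a tree of Fourier transforms. Peres, Lee, and Keich (2021) combine such a tree with exponential tilting to compute Poisson-binomial tails accurately. These methods use subtraction and have far smaller constants than ours. Our rescaling by $\lambda$ is the same tilting, carried out without subtraction or comparison.

Several of our tools have earlier forms. Carrying a signed quantity on top of a dominating positive one appears in Hrubeš (2020). Circuits serve as proofs of inequalities in the cone proof system of Alekseev et al. (2020). The first identity in the proof of Proposition 4 is the discrete zero-bias identity (Goldstein and Xia 2006), and line 4 is the usual transposition principle. The Appendix adapts the bitonic merger of Batcher (1968), in the form used by Aspnes, Herlihy, and Shavit (1994). Theorem 10 follows the parameter-counting method of Belaga (1958).

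**Conclusion.** An elementary symmetric polynomial and its gradient can be computed exactly in near-linear time without subtraction or branching. The result is asymptotic. The constants are large, and we have not implemented the algorithm. Our program treats one degree $k$ at a time, and we do not know whether all $N$ degrees can be computed together within the same bound.

## A Appendix

We prove Proposition 3. An approximate sort first locates $\lambda$ to within a factor $N^{\mathcal O(\log N)}$, and a smooth form of bisection then refines it. For nonzero available $x$ and $x'$, we have at constant cost
$$
0\preceq\sigma(x)\preceq1,\qquad1-\frac1x\preceq\sigma(x)\preceq x,\qquad\sigma(x')-\sigma(x)=\frac{x'-x}{(1+x)(1+x')}.\tag{8}
$$
In particular, $x\preceq x'$ yields $\sigma(x)\preceq\sigma(x')$.

### A.1 Approximate merging

All lists below have nonzero available entries. A list $y$ is *sorted* if $y_{j+1}\preceq y_j$ for all $j$. Put $\nu_y(\lambda)\triangleq\sum_j\sigma(\lambda y_j)$ and $Q\triangleq8N^5$.

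**Proposition 11.** *Let $a$ and $b$ be sorted lists of length $\ell/2$, where $\ell\ge2$ is a power of two. With $\mathcal O(\ell\log\ell)$ operations we can compute a sorted list $y$ of length $\ell$ with the following property. For any nonzero $\lambda$ that is or later becomes available, $\mathcal O(\ell\log\ell)$ further operations derive*
$$
\nu_y(\lambda/Q)-\ell^4/Q\ \preceq\ \nu_a(\lambda)+\nu_b(\lambda)\ \preceq\ \nu_y(\lambda Q)+\ell^4/Q.
$$

*Proof.* The lists that we construct do not depend on $\lambda$. Say that a list $c$ *tracks* $\nu$ with constant $K$ if, for all $j$,
$$
j-\frac K{\lambda c_j}\preceq\nu\preceq j-1+K\lambda c_j.
$$
By (8), a one-element list $(x)$ tracks $\sigma(\lambda x)$ with constant 1.

Suppose that $c'$ and $c''$ have equal length and track $\nu'$ and $\nu''$ with constant $K$, and that $|\nu'-\nu''|\preceq1$. Their *interleaving* is the list
$$
c_{2j-1}=c'_j+c''_j,\qquad c_{2j}=(1/c'_j+1/c''_j)^{-1}.
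$$
It tracks $\nu=\nu'+\nu''$ with constant $4K$. The upper bound at $2j-1$ and the lower bound at $2j$ follow by adding the hypotheses. For the other two bounds, $2\nu'-1\preceq\nu\preceq2\nu'+1$ gives
$$
(2j-1-\nu)\lambda c'_j\preceq2K,\qquad\frac{\nu-2j+1}{\lambda c'_j}\preceq2K,
$$
and we add the corresponding inequalities for $c''$.

Define $\mathrm{Merge}(a,b)$ as the interleaving of $a$ and $b$ if $\ell=2$. For larger $\ell$, define it as the interleaving of $\mathrm{Merge}(a_{\rm odd},b_{\rm even})$ and $\mathrm{Merge}(a_{\rm even},b_{\rm odd})$, where the subscripts select entries by the parity of their position. These sublists are sorted. Grouping adjacent terms of the alternating sum in the two possible ways gives
$$
0\preceq\nu_{a_{\rm odd}}(\lambda)-\nu_{a_{\rm even}}(\lambda)\preceq1,
$$
and likewise for $b$. So the hypothesis $|\nu'-\nu''|\preceq1$ holds at every interleaving. By induction, $c=\mathrm{Merge}(a,b)$ tracks $\nu=\nu_a(\lambda)+\nu_b(\lambda)$ with constant $\ell^2$, at cost $\mathcal O(\ell\log\ell)$.

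Let $y_j=\sum_{i\ge j}c_i$. This list is sorted, and it tracks $\nu$ with constant $\ell^3$. The upper bounds follow from $c_j\preceq y_j$. The lower bounds follow by downward induction from
$$
(j-\nu)y_j=(j-\nu)c_j+(j+1-\nu)y_{j+1}-y_{j+1}.
$$

Now put $\sigma_j=\sigma(\lambda y_j/Q)$, with $\sigma_0=1$ and $\sigma_{\ell+1}=0$. The differences $\pi_j=\sigma_j-\sigma_{j+1}$, for $0\le j\le\ell$, can be computed by (8). They satisfy $\sum_j\pi_j=1$ and $\sum_jj\pi_j=\nu_y(\lambda/Q)$. Using $0\preceq\nu$ for $j=0$, and $\pi_j\preceq\sigma_j\preceq\lambda y_j/Q$ for $j\ge1$, we get
$$
\nu_y(\lambda/Q)-\nu=\sum_j\pi_j(j-\nu)\preceq\sum_{j\ge1}\pi_j\frac{\ell^3}{\lambda y_j}\preceq\frac{\ell^4}Q.
$$
For the other inequality, take $\sigma_j=\sigma(\lambda Qy_j)$ instead. Using $\nu\preceq\ell$ for $j=\ell$, and $\pi_j\preceq1-\sigma_{j+1}\preceq1/(\lambda Qy_{j+1})$ for $j<\ell$, we get
$$
\nu-\nu_y(\lambda Q)=\sum_j\pi_j(\nu-j)\preceq\sum_{j<\ell}\pi_j\,\ell^3\lambda y_{j+1}\preceq\frac{\ell^4}Q.\qquad\square
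$$

### A.2 Proof of Proposition 3

Put $k_*=k-\frac12$, $x_-=k_*-\frac18$ and $x_+=k_*+\frac18$. For a nonzero available $\lambda$ and a rational constant $R>1$, call $(\lambda,R)$ a *bracket* if
$$
x_-\preceq\mu(\lambda R)\qquad\text{and}\qquad\mu(\lambda/R)\preceq x_+.
$$
By (8), for nonzero available $\lambda_1$ and $\lambda_2$,
$$
\mu(\lambda_1)-\mu(\lambda_2)=D\cdot(\lambda_1-\lambda_2),\qquad D=\sum_i\frac{w_i}{(1+\lambda_1w_i)(1+\lambda_2w_i)},\tag{9}
$$
and $D$ can be computed with $\mathcal O(N)$ operations.

*The first bracket.* Merge the weights in $\log_2N$ levels by Proposition 11, obtaining a sorted list $y$. The additive errors at one level total at most $N^4/Q=1/(8N)$. With $P=Q^{\log_2N}$, we can therefore derive
$$
\nu_y(\lambda/P)-\tfrac18\preceq\mu(\lambda)\preceq\nu_y(\lambda P)+\tfrac18
$$
for any given $\lambda$, using $\mathcal O(N\log^2N)$ operations. Sortedness and (8) give
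$$
k-\tfrac18\preceq\nu_y(Q/y_k),\qquad\nu_y\big(1/(Qy_k)\big)\preceq k-\tfrac78.
$$
So $(1/y_k,R)$ is a bracket for any $R\ge PQ$. Let $\chi=1+1/(24N)$, and start from the least power $R_0$ of $\chi$ with $R_0\ge PQ$. Its exponent is $\mathcal O(N\log^2N)$.

*Refinement.* Fix a power of two $J=\mathcal O(N\log^2N)$ with $(1+1/(8N))^J\ge3R_0$. Let $(\lambda,R)$ be a bracket with $R=\chi^e\le R_0$ and integer $e\ge3$. Put $c=\chi^{\lfloor e/3\rfloor}$ and
$$
\psi(x)=\frac{x^J+c^2k_*^J}{c^2x^J+k_*^J},\qquad\lambda'=\lambda\,\psi(\mu(\lambda)),\qquad R'=R/c\ \ge c^2.
$$
We show that $(\lambda',R')$ is a bracket, using three facts about $\psi$.

1. For available $x$, clearing denominators gives $c^{-2}\preceq\psi(x)\preceq c^2$. Hence $\lambda'/R'\preceq\lambda\preceq\lambda'R'$.

2. For nonzero available $x$ and $x'$,
$$
\psi(x')-\psi(x)=(x-x')\cdot\frac{(c^4-1)k_*^J\prod_{0\le i<\log_2J}\big(x^{2^i}+x'^{\,2^i}\big)}{(c^2x^J+k_*^J)(c^2x'^{\,J}+k_*^J)},
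$$
and the fraction can be computed with $\mathcal O(\log N)$ operations.

3. The constants $\psi(x_\pm)$ satisfy $\psi(x_-)\ge c$ and $\psi(x_+)\le1/c$. Indeed, both $\psi(x_-)$ and $1/\psi(x_+)$ have the form $(1+c^2\zeta)/(c^2+\zeta)$ with $\zeta\ge(1+1/(8N))^J\ge3c$. This expression is at least $c$ whenever $\zeta\ge c+1+1/c$.

Let $F=x_--\mu(\lambda'R')$ and $G=x_--\mu(\lambda)$. Fact 1 and (9) give $F\preceq G$. The old bracket, (9), and Facts 3 and 2 give
$$
\begin{aligned}
F&\preceq\mu(\lambda R)-\mu(\lambda'R')=D\lambda R'\big(c-\psi(\mu(\lambda))\big)\\
&\preceq D\lambda R'\big(\psi(x_-)-\psi(\mu(\lambda))\big)=-\beta G
\end{aligned}
$$
for a nonzero available $\beta$. Adding $\beta F\preceq\beta G$ and dividing by $1+\beta$ yields $F\preceq0$.

For the other side, let $F=\mu(\lambda'/R')-x_+$ and $G=\mu(\lambda)-x_+$. Again $F\preceq G$. With new available $D$ and $\beta$,
$$
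\begin{aligned}
F&\preceq\mu(\lambda'/R')-\mu(\lambda/R)=\frac{D\lambda}{R'}\big(\psi(\mu(\lambda))-1/c\big)\\
&\preceq\frac{D\lambda}{R'}\big(\psi(\mu(\lambda))-\psi(x_+)\big)=-\beta G.
\end{aligned}
$$
So $F\preceq0$ as before, and $(\lambda',R')$ is a bracket.

*Termination.* A round costs $\mathcal O(N)$ operations and replaces $e$ by $e-\lfloor e/3\rfloor$. After $\mathcal O(\log N)$ rounds we have $e\le2$, and hence $R-1\le1/(8N)$. For available $x$,
$$
\sigma(Rx)-\sigma(x)=(R-1)\frac{\sigma(x)}{1+Rx}\preceq R-1.
$$
Thus $\mu(\lambda R)-\frac18\preceq\mu(\lambda)\preceq\mu(\lambda/R)+\frac18$. Together with the last bracket, this gives $k-\frac34\preceq\mu(\lambda)\preceq k-\frac14$. $\square$
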